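# Transformers Pretrained on Few Covariates Forecast Optimally with Arbitrarily Many

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one transformer, pretrained on time series with a bounded number of covariates, can forecast series with any number $d$ of covariates. With softmax any-variate attention alone, it cannot do so optimally: on every Gaussian series with bounded covariance operator, a fixed model is asymptotically no better than a univariate forecaster. We then add a head whose attention scores are lagged sample covariances, and study dense random vector autoregressions whose length is proportional to $d$. For approximation, we show that one model of fixed size is within $\varepsilon$ of the Bayes risk for all large $d$. For generalization, we prove that the risk of *every* choice of weights is within $d^{-1+o(1)}$ of a limit independent of $d$, and that this exponent is optimal. Ordinary pretraining at one fixed dimension therefore gives a forecaster that is nearly Bayes-optimal at all larger dimensions simultaneously.

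## 1 Introduction

A time series foundation model is trained once and then applied to datasets of many shapes. MOIRAI (Woo et al., 2024) was designed to accept any number of covariates. Wu et al. (2025) gave a theory for it, showing that it can fit an autoregression in context and bounding its pretraining error.

Their theory leaves the central promise of such models open. The construction needs a width that grows with the largest number of covariates, and the generalization bound concerns the pretraining distribution only. Yet in their experiments, a model pretrained on four or five covariates forecasts well with ten. Can pretraining in a bounded dimension give an optimal forecaster in every larger dimension?

The difficult regime is the one where the series length $T$ is proportional to the number of variates $d$. There the coefficients can be learned only partly, and the sample covariance does not converge in operator norm. Existing theories of size generalization treat a large input as a refinement of a small one, so they do not apply.

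We instead deform a system of $2d$ variates into two independent systems of $d$ variates. Along the deformation, the main term in the derivative of the risk is a product of two imbalances between the halves. Each imbalance has order $d^{-1/2}$, whatever the weights of the model are.

We make three contributions.

- **Approximation.** Fixed softmax any-variate transformers lose the use of their covariates as $d$ grows (Theorem 3.3). With covariance attention, one fixed model is nearly Bayes-optimal for all large $d$ (Theorem 3.2). It is not told the lag, the coupling strengths or the dynamics of the individual variates.
- **Transfer.** Our main theorem bounds the change of risk between dimensions, uniformly over the weights and with the optimal exponent (Theorem 4.1). It also gives transfer from Gaussian to non-Gaussian coefficients.
- **Pretraining.** For every $\varepsilon>0$, empirical risk minimization on a fixed number of series of one dimension $d_0$ has excess Bayes risk at most $\varepsilon$ at all $d\ge d_0$ (Corollary 4.4). To our knowledge, this is the first such guarantee for a time series foundation model.

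**Organization.** Section 2 defines the models and the data. Sections 3 and 4 treat approximation and generalization, and Section 5 concludes. Related work and proofs are in the supplementary material.

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\circ$ is the entrywise product. A series is $x_1,\dots,x_T\in\mathbb R^d$, with coordinates $x_t^j$ and with $x_t=0$ for $t\le0$. The matrix $X$ has rows $x_1^\top,\dots,x_T^\top$. Every variate is a target, and the others are its covariates. Constants $c,C$ never depend on $d$.

## 2 Problem Setup

### 2.1 Transformers

We first describe the existing architectures.

**Definition 2.1 (Softmax any-variate transformer).** Tokens are indexed by a variate $j\in[d]$ and a position, which may be a time step or a patch. A model with $L\ge1$ layers and bound $B$ has the following form.

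- Each input token of variate $j$ is a $B$-Lipschitz function of series $j$ in the sup norm.
- A layer has at most $B$ softmax heads. In each head, a query attends either to tokens of its own variate, or to the tokens of all variates at some set of positions.
- Logits and values are bounded by $B$ and are $B$-Lipschitz in the tokens. They may depend arbitrarily on the token indices.
- Each new token is a $B$-Lipschitz function of the old token and its head outputs.
- The forecast for variate $j$ is a $B$-Lipschitz function of one final token of that variate.

This class allows rotary embeddings, any-variate attention biases and regularized normalization layers. It contains the MOIRAI encoder with any fixed weights, as well as models that alternate attention over time and over variates.

Our positive results use one token per variate and one further kind of head.

**Definition 2.2 (Covariance attention).** For lags $a,b\ge0$, let
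$$C_{ab}=\frac1T\sum_{t=1}^Tx_{t-a}x_{t-b}^\top .$$
Covariance attention with window $p$ acts on tokens $h_1,\dots,h_d\in\mathbb R^D$ by
$$h_j\mapsto h_j+Uh_j+\sum_{a,b=0}^p\sum_{k=1}^dC_{ab}(j,k)\,V_{ab}h_k .$$

This is linear attention whose queries and keys are the lagged series themselves. It averages over time but sums over variates.

**Definition 2.3 (Covariance transformer).** The input tokens are
$$h_j=(x_T^j,\dots,x_{T-p}^j,\ \xi_j,\ 1,\ 0,\dots,0)\in\mathbb R^D,$$
where the identifiers $\xi_j\sim N(0,I_p)$ are independent of each other and of the data. Each of the $L$ layers applies covariance attention, then softmax attention, then a gated MLP. The last two maps are
$$h_j\mapsto h_j+\sum_{i=1}^M\sum_{k=1}^d\operatorname{softmax}_k(\bar h_j^\top Q_i\bar h_k)V_ih_k,
\qquad
h_j\mapsto h_j+U_3\big(\operatorname{silu}(U_1h_j)\circ U_2h_j\big).$$
Here $\bar h=h/\sqrt{1+\|h\|^2}$, $\operatorname{silu}(u)=u/(1+e^{-u})$, and all weight matrices are $D\times D$. The forecast $f_\theta^j$ is the last coordinate of the final token $j$.

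We call $(L,D,M,p,B)$ the *size* of the model. We write $\Theta$ for the set of weights with entries in $[-B,B]$. The same weights act on every $d$ and $T$.

### 2.2 Data Generation

The data follow a vector autoregression in which all variates interact:
$$x_t=\sum_{s=1}^qA_sx_{t-s}+\epsilon_t,\qquad A_s=\operatorname{diag}(a_s^1,\dots,a_s^d)+\frac{\sigma_s}{\sqrt d}W_s,\qquad T=\lceil\delta d\rceil. \tag{1}$$
The following ingredients are independent.

- The own-lag coefficients $a^j\in\mathbb R^q$ are i.i.d. copies of $\psi(g)$, where $g\sim N(0,I_q)$.
- The entries of the $W_s$ are i.i.d. with law $\nu$. Draws with some $\|W_s\|>3\sqrt d$ are rejected, which has probability $O(e^{-cd})$.
- The entries of the $\epsilon_t$ are i.i.d. with law $\mu$.

The laws $\mu,\nu$ have mean zero and variance one, and each is a Lipschitz image of a Gaussian. **Both are Gaussian unless stated otherwise.**

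A *task* is $\gamma=(\delta,\sigma,\psi)$. Fix $q$, $\rho\in(0,1)$ and $\Delta\ge1$. Let $\Gamma$ be the set of tasks with
$$\delta\in[1/\Delta,\Delta],\qquad \operatorname{Lip}(\psi)\le\Delta,\qquad \sigma_s\ge0,\qquad \sum_s\big(\|\psi_s\|_\infty+3\sigma_s\big)\le\rho .$$
Shorter lags correspond to zero coefficients. Each covariate has a small effect, but their joint effect has order one. Strong own lags with shrunken cross lags are the usual structure of priors for large vector autoregressions (Litterman, 1986; Bańbura et al., 2010).

**Problem Setup.** The loss and risk of the one-step forecast are
$$\ell(\theta)=\frac1d\|x_{T+1}-f_\theta\|^2,\qquad R_{d,\gamma}(\theta)=\mathbb E\,\ell(\theta).$$
The benchmark $R^*_{d,\gamma}$ is the least risk of any measurable forecaster that sees $x_1,\dots,x_T$ and is also told $\gamma$ and all the $a^j$. It is at most the ordinary Bayes risk.

## 3 Approximation

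### 3.1 Warm Up: Ridge Autoregression at Fixed Width

For $\lambda\in\mathbb R^q$, put $\Lambda=\operatorname{diag}(\lambda)\otimes I_d$. Let $\mathbf C=(C_{ab})_{a,b\in[q]}$, $C_{s\cdot}=(C_{s1},\dots,C_{sq})$ and $z=(x_T;\dots;x_{T+1-q})$. Define
$$w=(I+\Lambda\mathbf C\Lambda)^{-1}\Lambda z,\qquad g_0=C_{0\cdot}\Lambda w,\qquad g_s=x_{T+1-s}-C_{s\cdot}\Lambda w\quad(s\in[q]). \tag{2}$$
Then $g_0$ is the forecast of a ridge-regularized vector autoregression. Shrinking toward the own-lag coefficients instead of zero gives
$$\hat x^j=g_0^j+\sum_{s=1}^qa_s^jg_s^j. \tag{3}$$

**Proposition 3.1 (Ridge autoregression).** Fix $\lambda$, $\kappa>0$ and $L$. There is a covariance transformer with $L+1$ layers and width $O(q)$ that has the following property. For all $d,T$ and every series with $\|X\|^2\le\kappa T$, its final tokens hold the coordinates of vectors $\hat g_0,\dots,\hat g_q$ with
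$$\|\hat g_s-g_s\|\le\kappa\|\lambda\|^2\,e^{-L/(1+\kappa\|\lambda\|^2)}\,\|z\|.$$

The proof is in Appendix D.1. For comparison, the least squares construction of Wu et al. (2025) has width at least $(q+1)d_{\max}+T+2$.

### 3.2 Bayes-Optimal Forecasting at Fixed Size

Formula (3) involves $qd$ unknown own-lag coefficients and an unknown penalty. A fixed model can infer them in context.

**Theorem 3.2 (Bayes-optimal approximation).** For every $\varepsilon>0$, there are a size, weights $\theta^*\in\Theta$ and an integer $d_1$ such that
$$R_{d,\gamma}(\theta^*)\le R^*_{d,\gamma}+\varepsilon\qquad\text{for all }d\ge d_1\text{ and all }\gamma\in\Gamma.$$

The proof is in Appendix D.5. The model recovers each $a^j$ from autocovariances. It chooses the penalty by testing candidates on the last observed time step.

### 3.3 The Limit of Softmax Any-Variate Attention

**Theorem 3.3 (Collapse to univariate forecasting).** Let $(x_1,\dots,x_{T+1})$ be any centered Gaussian vector with nonsingular covariance at most $\kappa I$. Let
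$$R^{\rm uni}=\frac1d\sum_j\operatorname{Var}\big(x_{T+1}^j\mid x_1^j,\dots,x_T^j\big).$$
Every model $f$ in Definition 2.1 satisfies
$$\frac1d\,\mathbb E\|x_{T+1}-f\|^2\ge R^{\rm uni}-\frac{\kappa\,C^L}{\sqrt d},$$
where $C$ depends only on $B$.

The proof is in Appendix D.2. For bounded $B$, a constant gain from the covariates therefore needs depth $\Omega(\log d)$. This is compatible with good performance at moderate $d$.

## 4 Generalization

Pretraining need not return the weights of Theorem 3.2. It might return weights that exploit the dimension of the pretraining data. We now bound how much any weights can do so.

### 4.1 Transfer Across Numbers of Covariates

**Theorem 4.1 (Transfer).** Fix a size and $\eta>0$. There are a constant $C$ and numbers $R_{\infty,\gamma}(\theta)$ such that, for every $d$,
$$\sup_{\gamma\in\Gamma}\ \sup_{\theta\in\Theta}\ \big|R_{d,\gamma}(\theta)-R_{\infty,\gamma}(\theta)\big|\le C\,d^{-1+\eta}.$$
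For general $\mu,\nu$, the same holds with $Cd^{-1/2+\eta}$, and the limit does not depend on $\nu$. The constant depends only on the size and on $q,\rho,\Delta,\eta,\mu,\nu$.

The proof is in Appendices D.3 and D.4.

**Remark 4.2.** The exponent $1$ cannot be improved. Take $A_s=0$, and let a uniform attention head output $d^{-1}\sum_kx_T^k$ for every variate. Its risk is exactly $1+1/d$.

### 4.2 Generalization Bounds for Pretraining

Let $\pi$ be any distribution on $\Gamma$. Write $R_d$ and $R_d^*$ for the $\pi$-averages of $R_{d,\gamma}$ and $R^*_{d,\gamma}$. Draw $n$ independent tasks from $\pi$, and one series with $d_0$ variates from each. Let $\hat\theta$ minimize their average loss over $\Theta$.

**Theorem 4.3 (Pretraining bound for unseen dimensions).** For every size and $\eta>0$, there is a constant $C$, independent of $\pi,d_0,n$, such that
$$\mathbb E\sup_{d\ge d_0}\Big[R_d(\hat\theta)-\inf_{\theta\in\Theta}R_d(\theta)\Big]\le C\,d_0^{\eta}\Big(\frac1{d_0}+\frac1{\sqrt n}\Big).$$

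**Corollary 4.4 (One model for all dimensions).** For every $\varepsilon>0$, there are a size and integers $d_0,n$ such that, for every $\pi$,
$$\mathbb E\sup_{d\ge d_0}\big[R_d(\hat\theta)-R_d^*\big]\le\varepsilon .$$

The proofs are in Appendix D.6. By Theorem 4.1, the same $\hat\theta$ keeps its limiting risk when the test coefficients follow any other admissible law $\nu$.

### 4.3 Example: A Dense VAR(1)

**Proposition 4.5.** Let $q=1$, $\psi=0$, $\sigma_1=1/9$ and $\delta>9$. As $d\to\infty$, every model in Definition 2.1 with bounded $B$ and $L=o(\log d)$ has risk at least $1+\frac1{81}-o(1)$. In contrast,
$$R^*_{d,\gamma}\le1+\frac{9}{(\sqrt\delta-3)^2}+o(1).$$

The proof is in Appendix D.7. For large $\delta$, a covariance transformer pretrained at one dimension therefore beats these softmax models at all large $d$. This holds even if they are retrained at each $d$ with unlimited data.

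## 5 Conclusion

Pretraining on a bounded number of covariates can give a forecaster that is nearly Bayes-optimal for arbitrarily many. Bounded softmax averaging does not achieve this on dense autoregressions. Covariance attention supplies the missing expressive power, and with it the risk of every choice of weights transfers across dimensions.

**Limitations.** The positive statistical results concern model (1), which has bounded lag and no strong common factors. The ratio $T/d$ follows the same distribution in pretraining and testing. We analyze empirical risk minimizers rather than gradient training. We do not track how the constants grow with the size, and we report no experiments.

**Impact Statement.** This work is mathematical, and we foresee no direct adverse use.

---

# Supplementary Material

## A Table of Notations

| Symbol | Description |
|---|---|
| $d,\ T,\ q$ | Number of variates, series length, maximal lag |
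| $K$ | Truncation level $\lceil\log^2d\rceil$ |
| $N$ | Dimension in a comparison, either $d$ or $md$ |
| $\Psi_k$ | Impulse response matrices of (1) |
| $E$ | Noise matrix with rows $\epsilon_t^\top/\sqrt N$ |
| $\operatorname{av}(u)$ | Mean of the coordinates of $u$ |
| $\prec$ | Bound up to $d^{o(1)}$ with high probability (Appendix C) |

## B Related Works

**Time Series Foundation Models.** The closest work is Wu et al. (2025), which builds on the in-context regression results of Bai et al. (2023). We borrow from the latter the idea of selecting an algorithm by validation in context. Covariance-based layers are not new: see El-Nouby et al. (2021), Sihag et al. (2022) and Nguyen et al. (2023). The sensitivity estimate behind Theorem 3.3 adapts an argument of Hahn (2020).

**Size Generalization.** Ruiz et al. (2020) and Levin et al. (2025) prove transfer when inputs of different sizes approach a common limit object. Furuya et al. (2026) give guarantees across context lengths using the stability of normalized attention. In (1), the useful signal lies in fluctuations of order $d^{-1/2}$, which such averaging removes.

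**High-Dimensional Iterations.** Limits of iterative computations on matrices with independent entries are known from state evolution and tensor programs (Berthier et al., 2020; Golikov and Yang, 2022). Han (2025) gives nonasymptotic versions. Karan et al. (2024) show that unrolled networks learn Bayes message passing for i.i.d. Gaussian designs. In our problem, the design, the responses and the query all come from one trajectory with feedback. We obtain the optimal exponent uniformly over the weights, without computing the limit. The idea of interpolating between a system and its independent parts is due to Guerra and Toninelli (2002), who used it for free energies.

## C Additional Theoretical Background

Following Erdős et al. (2013), write $Y\prec y$ if, for all $\eta,k>0$, we have $\mathbb P(|Y|>d^\eta y)\le d^{-k}$ for large $d$. All such bounds are uniform in the indices, in $\gamma$ and in $\theta$. They are preserved by sums of $\prec1$ terms, by products of boundedly many factors, and by maxima over polynomially many indices. If $y\ge d^{-C}$ is deterministic and $\mathbb EY^2\le d^C$, then $Y\prec y$ implies $\mathbb E|Y|\prec y$. An event is *overwhelming* if its complement has probability $O(d^{-k})$ for every $k$.

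We use these standard facts (Vershynin, 2018).

- An $A$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2A^2)}$.
- Let $\epsilon$ have independent centered subgaussian entries, and let $u,P$ be independent of $\epsilon$. Then $\langle\epsilon,u\rangle\prec\|u\|$ and $\epsilon^\top P\epsilon-\mathbb E_\epsilon[\epsilon^\top P\epsilon]\prec\|P\|_F$.
- A matrix with such entries and with $O(d)$ rows and columns has norm $O(\sqrt d)$ with probability $1-O(e^{-cd})$.
- For $T\ge d$, the singular values of a standard Gaussian $T\times d$ matrix lie within $\sqrt d+t$ of $\sqrt T$ with probability at least $1-2e^{-t^2/2}$.

For i.i.d. entries with law $\nu$, we have $\|W\|/\sqrt d\to2$ (Yin et al., 1988). Concentration then gives $\|W\|\le2.1\sqrt d$ with probability $1-O(e^{-cd})$.

**Lemma C.1 (Interpolation).** Let $G,G'$ be independent vectors with independent centered coordinates, each a Lipschitz function of one standard Gaussian. There are independent bounded variables $\tau_i,\tau_i'$ with $\mathbb E\tau_i=\operatorname{Var}G_i$ and $\mathbb E\tau'_i=\operatorname{Var}G'_i$ such that
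$$\mathbb EF(G')-\mathbb EF(G)=\int_0^{\pi/2}\sin\phi\cos\phi\ \mathbb E\sum_i(\tau_i'-\tau_i)\,\partial_i^2F(G\cos\phi+G'\sin\phi)\,d\phi$$
for every smooth $F$ with polynomially bounded derivatives. For a Gaussian or zero coordinate, the corresponding $\tau$ is constant.

*Proof.* Write $G_i=\chi(g)$, and set
$$\tau_i=\chi'(g)\int_0^1\mathbb E_{\tilde g}\,\chi'\big(ug+\sqrt{1-u^2}\,\tilde g\big)\,du,$$
where $\tilde g$ is an independent standard Gaussian. The Gaussian covariance identity (Nourdin and Peccati, 2012) gives $\mathbb E[G_if(G_i)]=\mathbb E[\tau_if'(G_i)]$. Differentiate $\mathbb EF(G\cos\phi+G'\sin\phi)$ in $\phi$, and apply this identity to each coordinate. ∎

## D Proofs

### D.1 Proof of Proposition 3.1

Let $\beta=1/(1+\kappa\|\lambda\|^2)$. Starting from zero, iterate
$$w\leftarrow w+\beta(\Lambda z-w-\Lambda\mathbf C\Lambda w).$$
If token $j$ stores the $j$-th coordinate of each of the $q$ blocks of $w$, each iteration is one covariance attention layer.

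Since $0\preceq\Lambda\mathbf C\Lambda\preceq\kappa\|\lambda\|^2I$, each step contracts the error by $1-\beta$. The initial error is at most $\|\lambda\|\|z\|$. One more layer forms the $\hat g_s$, and $\|C_{s\cdot}\Lambda\|\le\kappa\|\lambda\|$. ∎

### D.2 Proof of Theorem 3.3

Move series $k$ along a line at unit speed in the sup norm. Let $u_l$ be the largest speed of a token of variate $k$ at layer $l$, and let $v_l$ be the largest speed of any other token.

Consider a head with logits $s_i$, weights $p_i$, values $y_i$ and output $o$. Its derivative is
$$\dot o=\sum_ip_i\dot y_i+\sum_ip_i\dot s_i(y_i-o).$$
Hence $\|\dot o\|\le C\big(\|\dot h_{\rm query}\|+\sum_ip_i\|\dot h_i\|\big)$. A query outside variate $k$ puts total weight at most $e^{2B}/d$ on that variate. It follows that
$$\max(u_l,v_l)\le C^{l+1},\qquad v_0=0,\qquad v_{l+1}\le C(v_l+u_l/d).$$
After enlarging $C$, we obtain almost everywhere
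$$\sum_t\big|\partial f^j/\partial x_t^k\big|\le C^L/d\qquad(k\ne j).$$

Let $r=x_{T+1}^j-\mathbb E[x_{T+1}^j\mid x_1^j,\dots,x_T^j]$, and let $c_{tk}=\mathbb E[rx_t^k]$ for $t\le T$. Then $c_{tj}=0$, and $\sum_{t,k}c_{tk}^2\le\kappa\,\mathbb Er^2\le\kappa^2$. Gaussian integration by parts gives
$$|\mathbb E[rf^j]|\le\frac{C^L}d\sum_{k\ne j}\max_t|c_{tk}|\le\frac{\kappa C^L}{\sqrt d}.$$
Finally, $\mathbb E(x_{T+1}^j-f^j)^2\ge\mathbb Er^2-2\mathbb E[rf^j]$. Average over $j$. ∎

### D.3 Regularity of Programs

We treat the data generator and the transformer together as one computation. Fix an integer $m\ge1$. Let $N\in\{d,md\}$, $T=O(d)$ and $K=\lceil\log^2d\rceil$.

An *environment* in dimension $N$ consists of own-lag coefficients as in Section 2.2, matrices $W_s$, noise vectors and identifiers. The entries of the last three are independent and centered. They are uniformly Lipschitz functions of disjoint sets of standard Gaussians, and their variances may differ or vanish. We do not reject any draws, but we require
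$$\max_s\|W_s\|\le3\sqrt N\quad\text{with probability }1-O(e^{-cd}). \tag{4}$$
Every interpolation below satisfies (4), because its endpoints satisfy it with constant $2.1$, and $2.1\sqrt2<3$.

Define $\Psi_k$ by the formal series $\sum_k\Psi_ky^k=(I-\sum_sA_sy^s)^{-1}$. On the event in (4), induction gives $\|\Psi_k\|\le\rho^{k/q}$. For two sets of coefficients,
$$\Psi_k-\Psi_k'=\sum_{a+s+b=k}\Psi_a(A_s-A_s')\Psi_b'. \tag{5}$$
The same identity holds with each matrix replaced by its transpose. Let $E$ have rows $\epsilon_t^\top/\sqrt N$ for $t\in[T]$, so that $\|E\|\prec1$.

**Definition D.1 (Program).** A program is a deterministic acyclic computation of bounded depth with $\prec1$ nodes. Each node is a vector in $\mathbb R^N$ of one of five types:

1. an input, which is $\mathbf 1$, a noise vector $\epsilon_t$, or a vector of identifiers;
2. a linear combination of earlier nodes, with deterministic coefficients $\prec1$;
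3. a smooth entrywise function of boundedly many earlier nodes, each of whose derivatives is bounded by a polynomial of bounded degree with coefficients $\prec1$;
4. an average $\operatorname{av}(u)\mathbf 1$;
5. a product $Yu$, where $Y$ is $\Psi_k$, $\Psi_k^\top$ or $E^\top SE$, with $k\le K$ and $S$ deterministic with $\|S\|\le1$.

An *extended vector* is a node $u$ or a vector $SEu$. A *program matrix* is a sum of $\prec1$ products, with coefficients $\prec1$. Each product has boundedly many factors, chosen from $\operatorname{diag}(u)$, $\mathbf 1\mathbf 1^\top/N$, $\Psi_k$, $\Psi_k^\top$, $E$, $E^\top$ and $S$.

All these objects have polynomially bounded moments. On the event in (4), they are polynomially bounded in $d$ and the entries. The complement contributes at most $e^{O(\log^3d)}e^{-cd}$, by Cauchy–Schwarz. We may therefore take expectations of the $\prec$ bounds below.

**Lemma D.2 (Regularity).** In every environment, the following hold.

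1. Every node satisfies $\|v\|_\infty\prec1$. Hence every program matrix has norm $\prec1$.
2. Let $r\le1$. Adding possibly random vectors of norm $\prec r$ to the nodes changes every node by $\prec r$ in norm.
3. Let $u,v$ be extended vectors, $P$ a square program matrix and $I$ a deterministic index set. Then $\sum_{i\in I}u_iv_i$ and $\sum_{i\in I}P_{ii}$ differ from their means by $\prec\sqrt d$.
4. Suppose every input $\epsilon_t$ has $t>T-2K$, and each $S$ is supported on one diagonal at distance at most $2K$ from the main one. Then $(SEu)_t\prec1$ for all nodes $u$ and all $t\le T-K^2$.

*Proof.* **Part 1.** Fix $j$. Use a prime for the computation in which we zero row and column $j$ of every $W_s$, and coordinate $j$ of every noise and identifier vector. We prove by induction on depth that, for all $j$,
$$\|v-v'\|\prec1,\qquad v_j'\prec1 .$$
These bounds imply $\|v\|_\infty\prec1$ and $\|v'\|_\infty\prec1$. The steps of types 1, 2 and 4 are immediate, and type 3 follows from the mean value theorem.

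For type 5, write $Yu-Y'u'=Y(u-u')+(Y-Y')u'$. The first term has norm $\prec1$.

If $Y=\Psi_k$, apply (5) and put $w=\Psi_b'u'$. This vector is independent of the removed entries, and $\|w\|\prec\sqrt d$. Variate $j$ is isolated in the matrices $A_s'$, so $w_j\prec1$. Thus
$$\|(A_s-A_s')w\|\le N^{-1/2}\big(|\langle (W_s)_{j\cdot},w\rangle|+\|(W_s)_{\cdot j}\|\,|w_j|\big)\prec1 .$$
The case $Y=\Psi_k^\top$ is the same. If $Y=E^\top SE$, then
$$(Y-Y')u'=E^\top SE_{\cdot j}\,u_j'+e_j\langle E_{\cdot j},SE'u'\rangle ,$$
which has norm $\prec1$ by independence. In each case $(Y'u')_j\prec1$, again because $j$ is isolated.

**Part 2.** Induct on depth. The perturbed nodes still have sup norm $\prec1$, so every operation has Lipschitz constant $\prec1$ between the two computations.

**Part 3.** Fix $\eta>0$. Let $\mathcal G$ be the set of underlying Gaussian vectors on which:

- the bound in (4) holds and $\|E\|\le d^\eta$;
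- each node $u$ involved, and each $\Psi_bu$ and $\Psi_b^\top u$ with $b\le K$, has sup norm at most $d^\eta$.

This set is overwhelming by Part 1. Take two points of $\mathcal G$ at distance $r$, and mark the second with a prime. For every vector $w$,
$$\|(A_s-A_s')w\|+\|(E-E')w\|\le Cr\|w\|_\infty .$$
Also $\|A_s-A_s'\|_F\le Cr$ and $\|E-E'\|_F\le Cr/\sqrt N$. By (5) and induction, extended vectors differ by at most $d^{C\eta}r$ in norm. Program matrices differ by at most $d^{C\eta}r$ in Frobenius norm.

Both sums are therefore $d^{C\eta}\sqrt d$-Lipschitz on $\mathcal G$. Extend them to the whole space with the same Lipschitz constant, and apply Gaussian concentration. The moment bounds let us center at the original means.

**Part 4.** Now use a prime for the computation with $\epsilon_t$ set to zero. We claim that, for a node $v$ of depth $l$ and all $t\le T-2K(l+1)$,
$$\|v-v'\|\prec1,\qquad\langle\epsilon_t,v\rangle\prec\sqrt d .$$
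The first bound implies the second, since $v'$ is independent of $\epsilon_t$.

The inputs are unchanged. In the induction, the only new term is $(E^\top SE-E'^\top SE')u$. It is a sum of at most two bounded multiples of vectors $\epsilon_a\langle\epsilon_b,u\rangle/N$ with $|b-t|\le2K$. Each has norm $\prec1$ by the claim at smaller depth. The depth is bounded and $K^2\gg K$, so Part 4 follows. ∎

The next lemma shows that second derivatives factor into a row part and a column part, up to a bilinear remainder.

**Lemma D.3 (Second derivatives).** Let $F=\operatorname{av}(v)$ for a node $v$. Let $\partial_{ij}$ differentiate in entry $(i,j)$ of one $W_s$, or in $\epsilon_i^j$ for a noise vector that is not an input. Then $N^2\partial_{ij}^2F$ is a linear combination of $\prec1$ terms of the forms
$$\alpha_i\beta_j\qquad\text{and}\qquad u_iP_{ij}w_j, \tag{6}$$
with coefficients $\prec1$. Here $u,w$ are extended vectors and $P$ is a program matrix, all for an enlarged program with the same inputs. Each of $\alpha,\beta$ is either an entrywise product of two extended vectors or the diagonal of a program matrix. None of these objects depends on $(i,j)$.

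*Proof.* Add a formal perturbation $\zeta_r$ to each node $r$. For a multiplication node, let $Y_r$ be its matrix and $u_r$ its argument. At $\zeta=0$, put
$$b_r=N\frac{\partial F}{\partial\zeta_r},\qquad J_{rr'}=\frac{\partial u_r}{\partial\zeta_{r'}},\qquad H_{rr'}=N\frac{\partial^2F}{\partial\zeta_r\,\partial\zeta_{r'}} .$$
Backpropagation computes the $b_r$ by a program, using only the original matrices and their transposes. The Jacobian between two nodes is a sum over paths, so it is a program matrix. The matrix $H_{rr'}$ is a sum, over entrywise nodes $\varphi$, of terms $J^\top\operatorname{diag}(b\circ\partial^2\varphi)\tilde J$ with Jacobians $J,\tilde J$. So it too is a program matrix.

Changing $Y_r$ to $\tilde Y_r$ amounts to setting $\zeta_r=(\tilde Y_r-Y_r)\tilde u_r$. With dots denoting $\partial_{ij}$, the chain rule gives
$$N\ddot F=\sum_rb_r^\top\ddot Y_ru_r+2\sum_{r,r'}b_r^\top\dot Y_rJ_{rr'}\dot Y_{r'}u_{r'}+\sum_{r,r'}(\dot Y_ru_r)^\top H_{rr'}\dot Y_{r'}u_{r'},$$
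where the sums run over multiplication nodes.

Now $\dot A_s=\sigma_se_ie_j^\top/\sqrt N$ in the first case, and $\dot E=e_ie_j^\top/\sqrt N$ in the second. Expand $\dot Y_r$ and $\ddot Y_r$ by (5) or by the product rule. Every resulting term is a multiple of
$$N^{-1}u^\top ZPZ'w,\qquad Z,Z'\in\{e_ie_j^\top,\ e_je_i^\top\}.$$
The four possibilities give $u_iw_iP_{jj}$, $P_{ii}u_jw_j$, $u_iP_{ji}w_j$ and $w_iP_{ij}u_j$. Each has one of the forms (6). ∎

### D.4 Proof of Theorem 4.1

**Lemma D.4 (Comparison).** Fix $m\ge1$. Suppose $|T_1-\delta d|\le2$ and $|T_2-\delta md|\le2$. The risks at shapes $(d,T_1)$ and $(md,T_2)$ differ by $\prec1/d$ in the Gaussian case. For general laws they differ by $\prec d^{-1/2}$, even if $\nu$ differs between the two shapes.

In addition, $\ell(\theta)-\mathbb E\ell(\theta)\prec d^{-1/2}$. All of this remains true if the normalizer $T$ in $C_{ab}$ is changed by $O(1)$.

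*Proof.* Steps 1–3 are applied separately to each shape $(N,T)$, with the same $K$.

**Step 1: the loss is a program.** We have $x_t=\sum_k\Psi_k\epsilon_{t-k}$, where $\epsilon_t=0$ for $t\le0$. Truncate this sum at $k=K$. The covariances become
$$\frac NT\sum_{k,k'\le K}\Psi_kM_{a+k,b+k'}\Psi_{k'}^\top,\qquad M_{a,b}=\frac1N\sum_{t\le T}\epsilon_{t-a}\epsilon_{t-b}^\top .$$
Each $M_{a,b}$ equals $E^\top SE$ for some $S$ as in Lemma D.2(4). The input tokens and the target use only noise vectors with $t>T-2K$.

In each softmax, replace the exponential by its Taylor polynomial of degree $K$. The logits are bounded, so the error is smaller than any power of $d$. The expansion has $K^{O(1)}$ terms, with bounded sum of absolute coefficients. Each term is a monomial in $\bar h_j$ times a monomial in $\bar h_k$. So the numerator and denominator, divided by $N$, are computed by averages and entrywise maps. The denominator stays in a fixed compact subinterval of $(0,\infty)$, on which the reciprocal agrees with a smooth compactly supported function.

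The network has polynomially bounded local Lipschitz constants. Both truncations therefore change the loss by $\prec d^{-k}$ for every $k$. Next replace $N/T$ by $1/\delta$. This perturbs nodes by $\prec d^{-1/2}$ in norm, so it changes the loss by $\prec1/d$, by Lemma D.2(2).

We have obtained a program $F=\operatorname{av}(v)$ with $\ell(\theta)-F\prec1/d$. By the moment bounds, dropping the rejection rule changes $\mathbb EF$ negligibly. Lemma D.2(3) gives the concentration claim.

**Step 2: Gaussian entries.** This step is omitted when $\mu,\nu$ are Gaussian. Use Lemma C.1 to replace the $W_s$, and the $\epsilon_t$ with $t\le T-K^2$, by standard Gaussians.

For each of these matrices, $\Omega=(\tau'_{ij}-\tau_{ij})$ has independent, centered, bounded entries. Hence $\|\Omega\|\prec\sqrt d$. By Parts 1 and 4 of Lemma D.2, the entries of $\alpha,\beta$ in (6) are $\prec1$ on the relevant indices. Therefore
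$$\alpha^\top\Omega\beta\prec d^{3/2},\qquad\Big|\sum_{i,j}\Omega_{ij}u_iP_{ij}w_j\Big|\le C\|P\|_F\|u\|\|w\|\prec d^{3/2}.$$
Dividing by $N^2$, we see that $\mathbb EF$ changes by $\prec d^{-1/2}$.

**Step 3: cutting the time axis.** Let $T_0=T_1-3K^2$, and define the *segments*
$$I_b=(b-1)(T_0+K^2)+[T_0],\qquad b\in[N/d].$$
Call the times $t>T-K^2$ the *tail*. For large $d$, these sets are separated by gaps of length at least $K^2$, and the gaps contain $O(K^2)$ times in total.

Use Lemma C.1 to set the noise in the gaps to zero. For each of the $O(K^2d)$ entries concerned, (6) and Lemma D.2 give $\partial_{ij}^2F\prec d^{-2}$. So $\mathbb EF$ changes by $\prec1/d$.

No term of $M_{a,b}$ now joins two segments, or a segment and the tail. The segment part is $E^\top SE$, where $S$ is the same shift within each segment. The tail part sends $u$ to a sum of at most $K^2$ terms $\epsilon_t\operatorname{av}(\epsilon_{t'}\circ u)$. We compute these terms with the tail vectors as inputs, indexed from the end.

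Both shapes are now described by the same program. One has $d$ variates and one segment, and the other has $md$ variates and $m$ segments. Write $\mathbb E_d$ and $\mathbb E_{md}$ for the two expectations.

**Step 4: splitting the system.** Let $F=\operatorname{av}(v)$ come from any program of this cut form that has no nodes of type 4. We show that
$$\mathbb E_{md}F-\mathbb E_dF\prec1/d. \tag{7}$$

Divide the $md$ variates into $m$ equal blocks, and assign segment $I_b$ to block $b$. Consider the entries of the $W_s$ and of the segment noise. Interpolate from variance one to variance $m$ when the two indices of an entry lie in the same block, and to zero otherwise.

At the far end of this interpolation, all multiplication matrices are block diagonal. Since $\sqrt{m/N}=1/\sqrt d$, the computation is exactly $m$ independent copies of the $d$-dimensional one. The mean of $F$ there is $\mathbb E_dF$.

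The weights in Lemma C.1 are $\Omega_{ij}=m\mathbf 1\{i,j\text{ lie in the same block}\}-1$. For the second form in (6),
$$\Big|\sum_{i,j}\Omega_{ij}u_iP_{ij}w_j\Big|\le(m+1)\|P\|\|u\|\|w\|\prec d .$$
For the first form, let $\alpha(b)$ and $\beta(b)$ be the sums over the indices of block $b$. Then
$$\alpha^\top\Omega\beta=\sum_{b<b'}\big(\alpha(b)-\alpha(b')\big)\big(\beta(b)-\beta(b')\big).$$

At every point of the interpolation, the law of the environment is invariant under permuting the blocks together with their segments. All objects in Lemma D.3 are equivariant under these permutations. So the $\alpha(b)$ have equal means, and so do the $\beta(b)$. By Lemma D.2(3), each difference is $\prec\sqrt d$, and hence $\alpha^\top\Omega\beta\prec d$. Dividing by $N^2$ proves (7).

**Step 5: restoring the averages.** Let $\hat c_1,\hat c_2,\dots$ be the averages computed by the cut program, the last one being the loss. Let $F_r(c)$ be the $r$-th average when each average node $r'$ of smaller depth outputs $c_{r'}\mathbf 1$ instead. Then $\hat c_r=F_r(\hat c)$.

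Define deterministic numbers recursively by $\bar c_r=\mathbb E_dF_r(\bar c)$. They are $\prec1$, so (7) applies to $F_r(\bar c)$. The first derivatives of $F_r$ are averages of the backpropagated vectors from Lemma D.3. In both dimensions, we thus have
$$\mathbb EF_r(\bar c)-\bar c_r\prec d^{-1},\qquad F_r(\bar c)-\bar c_r\prec d^{-1/2},$$
$$\|\nabla F_r(\bar c)\|\prec1,\qquad\|\nabla F_r(\bar c)-\mathbb E\nabla F_r(\bar c)\|\prec d^{-1/2}.$$

We prove by induction on depth that
$$\hat c_r-\bar c_r\prec d^{-1/2},\qquad\mathbb E\hat c_r-\bar c_r\prec d^{-1}. \tag{8}$$
Assume (8) at smaller depths. Moving those coordinates from $\bar c$ toward $\hat c$ perturbs nodes by $\prec1$ in norm. Apply Lemma D.2(2) to the program enlarged by backpropagation. It shows that the matrices $H$ of Lemma D.3 keep norm $\prec1$ along this path.

The second derivatives of $F_r$ have the form $\mathbf 1^\top H\mathbf 1/N$, so they are $\prec1$. Taylor's formula gives
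$$\hat c_r-F_r(\bar c)-\nabla F_r(\bar c)\cdot(\hat c-\bar c)\prec d^{-1}.$$
This yields the first bound in (8). Replacing the gradient by its mean costs $\prec d^{-1}$, and taking expectations then yields the second bound.

The vector $\bar c$ is common to both dimensions. So the two expected losses differ by $\prec1/d$. ∎

*Proof of Theorem 4.1.* Write $r(d)=R_{d,\gamma}(\theta)$, and assume without loss of generality that $\eta<1/2$. The risks are uniformly bounded when $d$ is bounded. In the Gaussian case, Lemma D.4 therefore gives
$$|r(md)-r(d)|\le C_m\,d^{-1+\eta}\qquad\text{for all }d.$$
With $m=2$, the sequence $r(2^kd)$ converges as $k\to\infty$, and its limit is within $Cd^{-1+\eta}$ of $r(d)$. With $m=d$ held fixed, $r(2^kd)-r(2^k)\to0$. So the limit does not depend on $d$.

For general laws, the same argument applies with exponent $1/2$. Lemma D.4 with $m=1$ shows that the limit does not depend on $\nu$. ∎

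### D.5 Proof of Theorem 3.2

Since $\operatorname{silu}(u)v-\operatorname{silu}(-u)v=uv$, the MLP layers can evaluate any fixed polynomial in a token exactly. A softmax head with $Q=0$ computes exact averages over variates.

For some $\kappa$ depending only on $\Gamma$, the event $\|X\|^2\le\kappa T$ is overwhelming. All quantities below have polynomially bounded moments, so complements of overwhelming events contribute $o(1)$. Every $o(1)$ is uniform over $\Gamma$. We may assume $\varepsilon\le1$.

**Step 1: the optimal forecast.** Let $\mathcal F$ be generated by $x_1,\dots,x_T$ and the $a^j$. Put $\tilde z_t=(\sigma_sx_{t-s}/\sqrt d)_{s\in[q]}$.

First ignore the rejection rule. The likelihood factors over the rows of $(W_1,\dots,W_q)$. Given $\mathcal F$, these rows are independent Gaussians with covariance $\Sigma=(I+\sum_{t\le T}\tilde z_t\tilde z_t^\top)^{-1}$. Row $j$ has mean
$$\Sigma\sum_{t\le T}\tilde z_t\Big(x_t^j-\sum_sa_s^jx_{t-s}^j\Big).$$
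Hence $\mathbb E[x_{T+1}\mid\mathcal F]$ is the vector $\hat x$ of (3), with $\lambda=\sqrt{T/d}\,\sigma$, and
$$d^{-1}\mathbb E\big[\|x_{T+1}-\hat x\|^2\mid\mathcal F\big]=1+\tilde z_{T+1}^\top\Sigma\,\tilde z_{T+1}. \tag{9}$$

Let $u$ be the conditional probability of rejection given $\mathcal F$. Let $\tilde x$ be the conditional mean of $x_{T+1}$ given $\mathcal F$ and acceptance. By Cauchy–Schwarz,
$$d^{-1}\|\tilde x-\hat x\|^2\le\big(1+\|\tilde z_{T+1}\|^2\big)\frac u{(1-u)^2}.$$
Under the accepted law, $\mathbb Eu=O(e^{-cd})$. Use the displayed bound when $u\le1/2$ and the moment bounds otherwise. It follows that $\hat x$ has risk $R^*_{d,\gamma}+o(1)$.

**Step 2: equations for the own-lag coefficients.** Let $c_r^j=C_{0,|r|}(j,j)$ and $\bar c_r=d^{-1}\sum_jc_r^j$. Fix $j$, and put $\alpha=(1,-a_1^j,\dots,-a_q^j)$. We claim that, for each fixed $r\ge0$,
$$\sum_{s,s'=0}^q\alpha_s\alpha_{s'}c^j_{r+s'-s}-\mathbf 1\{r=0\}-\|\sigma\|^2\bar c_r\prec d^{-1/2}. \tag{10}$$
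This is a linear instance of the mean-field equation for random networks (Sompolinsky et al., 1988). In proving it, we may ignore the rejection rule.

Let $w_s$ be row $j$ of $W_s$, and let $u_t=\sum_s\sigma_s\langle w_s,x_{t-s}\rangle/\sqrt d$. Then $\|u\|\prec\sqrt d$, and $\sum_s\alpha_sx^j_{t-s}=\epsilon_t^j+u_t$. Every $x_t^k$ is $\prec1$, so boundary terms are negligible. Up to $\prec1/d$, the double sum in (10) is the sample autocovariance of $\epsilon^j+u$ at lag $r$.

Use primes for the series generated with the rows $w_s$ set to zero. Put $u_t'=\sum_s\sigma_s\langle w_s,x'_{t-s}\rangle/\sqrt d$. We have
$$x_t-x_t'=\sum_k\Psi_k'e_j\,u_{t-k},$$
and $\langle w_s,\Psi_k'e_j\rangle\prec\rho^{k/q}$ by independence. Hence $\|u-u'\|\prec1$ and $\|X-X'\|_F\prec\sqrt d$.

The sample autocovariance of $u'$ is $d^{-1}\sum_{s,s'}\sigma_s\sigma_{s'}w_s^\top C'_{s,r+s'}w_{s'}$. By concentration of quadratic forms, it is within $\prec d^{-1/2}$ of $d^{-1}\sum_s\sigma_s^2\operatorname{tr}C'_{s,r+s}$. The latter is within $\prec d^{-1/2}$ of $\|\sigma\|^2\bar c_r$.

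The cross terms between $u'$ and $\epsilon^j$ are linear forms in the $w_s$. Their coefficient vectors are independent of the $w_s$ and have norm $\prec d^{-1/2}$. Finally, the sample autocovariance of $\epsilon^j$ is within $\prec d^{-1/2}$ of $\mathbf 1\{r=0\}$. This proves (10).

**Step 3: solving the equations.** Consider tuples $(c,\bar c,v,a)$ with the following properties:

- $c,\bar c$ are real positive semidefinite sequences with $c_0,\bar c_0\le\kappa$;
- $v\in[0,1]$ and $\|a\|_1\le\rho$.

These tuples form a compact space in the product topology. The sample tuples lie in this space when $\|X\|^2\le\kappa T$. Let $\mathcal Z$ be the closed subset on which the left side of (10) vanishes for all $r$, with $v$ in place of $\|\sigma\|^2$.

On $\mathcal Z$, the spectral measures $F,\bar F$ of $c,\bar c$ satisfy
$$|\alpha(e^{i\omega})|^2F(d\omega)=\frac{d\omega}{2\pi}+v\bar F(d\omega),\qquad\alpha(y)=\sum_s\alpha_sy^s .$$
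Thus $F$ dominates a positive multiple of Lebesgue measure, and $(c,\bar c,v)$ determines $|\alpha|$ on the unit circle. The polynomial $\alpha$ has no zero in the closed disc, and $\alpha(0)=1$. So $a$ is determined as well. By compactness, $a$ is a continuous function of $(c,\bar c,v)$ on the projection of $\mathcal Z$.

By Stone–Weierstrass, there is a polynomial map $\mathcal P$ in finitely many coordinates of $(c,\bar c,v)$ with $\|\mathcal P-a\|<\varepsilon$ on $\mathcal Z$. By compactness again, there are $r_0$ and $\eta_0>0$ such that this inequality holds whenever the first $r_0$ equations hold up to error $\eta_0$.

The model estimates the required $c_r^j$ from its identifiers, as in Bekas et al. (2007). Let $\xi^1,\dots,\xi^p\in\mathbb R^d$ be the identifier vectors, and set
$$\hat c_r^j=\frac1p\sum_{i=1}^p\xi_j^i\,(C_{0r}\xi^i)_j .$$
Given data with $\|X\|^2\le\kappa T$, the error has $L^k$ norm $O_k(p^{-1/2})$, uniformly in $j$ and $d$. Averaging over $j$ estimates $\bar c_r$ to the same accuracy.

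Let $\hat a^j$ be $\mathcal P$ evaluated at these estimates and at a number $v\in[0,1]$ with $|v-\|\sigma\|^2|\le\eta_0/(2\kappa)$. Take $p$ large. By (10), on an overwhelming event for the data,
$$\mathbb E_\xi\|\hat a^j-a^j\|^2\le4\varepsilon^2\qquad\text{for every }j. \tag{11}$$

**Step 4: finitely many candidates.** Take a fine finite grid in the bounded set of possible pairs $(\lambda,v)$. For each grid point $i$, let $\theta_i$ be the transformer that outputs
$$\hat g_0^j+\sum_s\hat a_s^j\hat g_s^j,$$
where the $\hat g_s$ come from Proposition 3.1 with a large fixed depth.

When $\|X\|^2\le\kappa T$, the vectors (2) have norm $O(\sqrt d)$ and are $O(\sqrt d)$-Lipschitz in $\lambda$. They do not depend on the identifiers. By (11), the candidate nearest to $(\sqrt\delta\,\sigma,\|\sigma\|^2)$ satisfies
$$d^{-1}\mathbb E\|f_{\theta_i}-\hat x\|^2\le C\varepsilon^2+o(1),$$
with $C$ depending only on $\Gamma$. By Step 1,
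$$\min_iR_{d,\gamma}(\theta_i)\le R^*_{d,\gamma}+C\varepsilon+o(1). \tag{12}$$

**Step 5: selection in context.** In parallel, run each candidate on $x_1,\dots,x_{T-1}$. The covariances it needs are available as heads, because
$$C_{a+1,b+1}=\frac1T\sum_{t\le T-1}x_{t-a}x_{t-b}^\top .$$
Let $\ell_i^-$ be its loss in forecasting $x_T$. The model computes $\ell_i^-$ by squaring and averaging. By Lemma D.4 with $m=1$ and Theorem 4.1, both $\ell_i^-$ and $\ell(\theta_i)$ are within $\prec d^{-1/2}$ of $R_{\infty,\gamma}(\theta_i)$.

Choose weights $\omega_i\propto e^{-\beta\ell_i^-}$, with a fixed $\beta$ so large that $\sum_i\omega_i\ell_i^-\le\min_i\ell_i^-+\varepsilon$. By convexity, on an overwhelming event the forecast $\sum_i\omega_if_{\theta_i}$ has loss at most
$$\min_iR_{\infty,\gamma}(\theta_i)+\varepsilon+o(1).$$

The limiting risks are bounded uniformly over $\Gamma$. So, on an overwhelming event, the $\ell_i^-$ lie in a fixed cube and $\|f_{\theta_i}\|=O(\sqrt d)$. Replacing the $\omega_i$ by sufficiently accurate polynomials on this cube adds at most $\varepsilon$ to the loss.

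The result is one covariance transformer. By (12) and Theorem 4.1, its risk is at most $R^*_{d,\gamma}+C\varepsilon+o(1)$. Rescaling $\varepsilon$ completes the proof. ∎

### D.6 Proofs of Theorem 4.3 and Corollary 4.4

Work at $d=d_0$. The loss is Lipschitz in $\theta$, with a random constant whose moments are polynomial in $d_0$. By Step 1 of Lemma D.4 and by Lemma D.2(1), $\ell(\theta)\prec1$. The cube $\Theta$ has fixed dimension, so a net of polynomial size gives $\sup_\theta\ell(\theta)\prec1$.

Let $\mathcal A$ and $\mathcal B$ be the empirical $L^2$ norms of $1+\sup_\theta\ell(\theta)$ and of the Lipschitz constant. In the empirical $L^2$ metric, the loss class has radius at most $\mathcal A$. Its covering number at scale $u$ is at most $(1+C\mathcal B/u)^{\dim\Theta}$. Let $\hat R$ be the empirical risk. Symmetrization and Dudley's entropy bound give
$$\mathbb E\sup_\theta|\hat R(\theta)-R_{d_0}(\theta)|\le\frac C{\sqrt n}\,\mathbb E\Big[\mathcal A\sqrt{\log(2+\mathcal B)}\Big]\le\frac{Cd_0^\eta}{\sqrt n}.$$

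For every $d\ge d_0$,
$$R_d(\hat\theta)-\inf_\theta R_d(\theta)\le2\sup_\theta|\hat R-R_{d_0}|+2\sup_\theta|R_{d_0}-R_d| .$$
Theorem 4.1 bounds the last term by $Cd_0^{-1+\eta}$, uniformly in $d$. This proves Theorem 4.3.

For Corollary 4.4, take the size given by Theorem 3.2 at accuracy $\varepsilon/3$. Then choose $d_0\ge d_1$, and finally $n$, so that each term in Theorem 4.3 is at most $\varepsilon/3$. ∎

### D.7 Analysis of Section 4.3

Here $\|A_1\|\le1/3$. Given $A_1$, the series is Gaussian with covariance at most $\frac94I$, so Theorem 3.3 applies.

The noise $\epsilon_{T+1}^j$ and the noises $\epsilon_T^k$ with $k\ne j$ are independent of $x_1,\dots,x_{T-1}$ and $x_T^j$. Hence
$$\mathbb ER^{\rm uni}\ge1+\frac1d\,\mathbb E\sum_{j\ne k}A_1(j,k)^2=1+\frac1{81}-o(1).$$
This proves the lower bound.

For the upper bound, let $X_-$ have rows $x_1^\top,\dots,x_{T-1}^\top$, and let $Z$ be the corresponding unnormalized noise matrix. The recursion (1) gives $\|X_--Z\|\le\|Z\|/2$. Thus, on an overwhelming event,
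$$s_{\min}(X_-)\ge\tfrac12\big(\sqrt T-3\sqrt d\big)-o(\sqrt d),\qquad\|x_T\|\le\big(\tfrac32+o(1)\big)\sqrt d .$$
The last term of (9) is at most $\|x_T\|^2/s_{\min}(X_-)^2$. On this event, it is therefore at most $9/(\sqrt\delta-3)^2+o(1)$. The event depends only on the observed series, and its complement contributes $o(1)$ under the accepted law. This proves Proposition 4.5. ∎
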